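# Rounds versus Communication in Multi Kernel Learning with Many Cues

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifiers over multiple cues are trained either jointly, as in Multi Kernel Learning (MKL), or in layers, as in stacking. Both approaches return a sum of one score per cue. We ask what the layered approach loses when every cue may use an arbitrary algorithm.

Consider F cues with features of norm at most 1, and binary data separated with margin 1 by a hyperplane of Euclidean norm R. Suppose that the cues are many, R = F^a for a small constant a > 0, that there are between CFR² and polynomially many examples, and that a prediction exchanges polylogarithmically many bits per cue. For 2 ≤ r ≤ R^{2/5}, we prove that reaching constant error in r rounds of simultaneous messages takes **F²R⁴/r⁴ bits**, up to logarithmic factors. The lower bound makes no assumption on the form of the messages or of the classifier, and it has a version for every group norm 1 ≤ p ≤ 2. Its core is a result on linear systems split among many parties: the number of rounds of conjugate gradient stays optimal, up to a logarithm, until a polylogarithmic fraction of the whole matrix is communicated.

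## 1. Introduction

Many recognition systems describe each object by several cues, with one kernel per cue. A basic design choice is how much the cues should interact during training. MKL solves a single problem in which all of them take part. Stacking [10, 25] trains them separately and then learns to combine their outputs.

Orabona, Jie and Caputo [17] observe that the two approaches produce classifiers of the same form, and differ only in their training. Their algorithm, OBSCURE, shows that joint training can be fast. The converse question remains. Can any method with two layers, or with a few, do what joint training does at a similar cost?

A negative answer has to cover every way of training the layers. We therefore leave computation free, and count only the rounds of interaction and the bits exchanged. The contribution of this paper is the trade-off between these two resources when the cues are many. It is tight, up to logarithms, for p = 2 and r ≤ R^{2/5}.

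### 1.1. Multiple Cues and Layers

The published lower bounds that we know restrict either the algorithm or the interaction, or concern other measures of accuracy. Arjevani and Shamir [1] show that accelerated methods use an optimal number of rounds among algorithms that satisfy a span assumption. They also give an unrestricted quadratic bound for one round, and ask for unrestricted bounds with several rounds. Chen et al. [8] treat split features, again under structural assumptions. Dagan et al. [9] prove a γ⁻⁴ bound for margin γ, for one-way communication with split examples. The bit lower bounds of [11, 23] concern exact linear systems and the dependence on the number of parties and on the precision. The bounds of [7, 15] hold for matrix-vector oracles. Our hard instance is a square Gaussian matrix, as in [7, 9].

Our lower bound combines two facts. A conservation law limits what the cues can reveal in one round, except in directions that everybody already knows to be nearly null. A trace identity shows that there are very few such directions, whatever the number of rounds. The first fact uses the leave-one-out method for resolvents [2]. The second is inspired by Pisier's p-orthogonal sums [18].

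The upper bound assembles known tools: accelerated proximal steps [12], variance-reduced subproblems [14, 21], and the reuse of one sample across all the subproblems, an idea of Jin et al. [13].

Section 2 defines the model and Section 3 presents the results. The proofs are in the Appendix.

## 2. Multi Kernel Learning in Rounds

### 2.1. Definitions

**Notations.** The training set consists of N i.i.d. examples (x_i, y_i) with y_i ∈ {−1, 1}. Each of the F ≥ 2 cues has a feature map φ^j into a Hilbert space, with ‖φ^j(x)‖ ≤ 1. A bar denotes concatenation over the cues. Unmarked norms are Euclidean or spectral. The letter C denotes absolute constants, and Õ, Ω̃, Θ̃ hide powers of log(FRN).

**Separability.** Let ‖ū‖_{2,p} be the p-norm of (‖u¹‖, …, ‖u^F‖), and let 1/p + 1/q = 1. A distribution is *(R,p)-separable* if some ū with ‖ū‖_{2,p} ≤ R satisfies y ū·φ̄(x) ≥ 1 almost surely.

### 2.2. Layered Learners

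A learner has one module per cue. Module j receives the labels and the vectors φ^j(x_i). In a *round*, all modules simultaneously write self-delimiting messages on a shared board. A message is any measurable function of the module's data, the previous content of the board, and shared randomness.

After training, module j receives φ^j(x) for a test example. Further rounds follow, and the label is read from the board. We denote by r the total number of rounds, by B the bits written in training, and by b the bits written for one prediction. These limits hold on all inputs. The learner *succeeds* if its expected test error is at most 1/4, for all feature maps and all (R,p)-separable distributions.

A two-layer architecture has r = 2, whatever training or cross-validation is used inside each cue. At the other extreme is the Perceptron, on which the online stage of OBSCURE is modelled. For p = 2 it needs O(FR²) examples and one score per cue on each. This is Õ(F²R²) bits, with one round per example.

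## 3. The Trade-off

**Theorem 1.** *There is an absolute constant c > 0 with the following property. Let 1 ≤ p ≤ 2, ρ = F^{1/2−1/p}R and Λ = log(FN). Suppose that rΛ²/c ≤ ρ ≤ F^c. Then every successful learner satisfies*

$$B+\frac{F\rho^2}{r^2}\,b\;\ge\;\frac{c\,F^2\rho^4}{r^4\Lambda^{13}} .$$

Here Fρ² = F^{2/q}R² is the quantity that governs the online stage of OBSCURE [17, Theorem 2]. The term in b covers learners that postpone their work until test time.

**Theorem 2.** *Let p = 2, 2 ≤ r ≤ R and N ≥ CFR². There is a successful learner with at most r rounds,*

$$B=\tilde O\!\left(\frac{F^2R^4}{r^4}+rF^2R^2\right)\qquad\text{and}\qquad b=O(F\log(FR)).$$

*It predicts with the sign of a sum of one score per cue.*

The first term dominates when r ≤ R^{2/5}, so the two theorems match.

**Corollary 1.** *Fix 0 < a ≤ c and A ≥ 2. Let p = 2, R = F^a, CFR² ≤ N ≤ F^A and 2 ≤ r ≤ R^{2/5}, with F large enough. Among successful learners with b ≤ F log²F, the least possible B is Θ̃(F²R⁴/r⁴).*

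Theorem 1 has two more consequences for p = 2, R = F^a and b = Õ(F). A two-layer method that posts one O(log F)-bit score per cue and example needs Ω̃(FR⁴) examples, against O(FR²) for joint training. Moreover, with polynomially many examples, matching the Õ(F²R²) bits of the Perceptron requires Ω̃(√R) rounds.

### 3.1. A hard linear system

Let d = kF, and let G be a d×d matrix with i.i.d. N(0,1/d) entries. Split it into blocks G_1, …, G_F of k rows, and condition each block on ‖G_j‖ ≤ 3. Party j holds G_j. Let e be the last basis vector, and put

$$H_j=G_j^\top G_j,\qquad v=\Big(L^{-2}I+\sum_jH_j\Big)^{-1}e .$$

The condition number of this system is O(L²) with high probability.

**Theorem 3.** *There is an absolute constant c₁ > 0 with the following property. Let L ≥ 2 and kL ≤ F^{c₁}. Then E‖v‖² ≥ L³/20. However, the transcript Π of any deterministic protocol with r ≥ 1 rounds and at most c₁d²/log⁷(kL) bits satisfies*

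$$E\,\big\|E[v\mid\Pi]\big\|^2\le C\,rL^2\log L .$$

Hence reducing the mean squared error to half of E‖v‖² takes Ω(L/log L) rounds, also for randomized protocols. Conjugate gradient needs O(L) rounds. The limit on the bits is nearly the largest possible, since Õ(d²) bits solve the system in one round. In this many-party regime, this is an unrestricted bound of the kind asked for in [1].

The transcripts of a protocol partition the inputs into product sets, which we call *cells*. Given a cell, the blocks are still independent. For any partition into cells, define

$$\hat H_j=E[H_j\mid\text{cell}],\qquad \hat H=\sum_j\hat H_j,\qquad o_j=E[v\mid\text{cell},G_j]-E[v\mid\text{cell}] .$$

The vector o_j is what party j knows about v beyond the board. The next two lemmas assume L ≥ 2 and kL ≤ F^{c₁}.

**Lemma 1.** *Suppose that there are at most 2^B cells, with B ≤ c₁d²/log⁷(kL). Let W be the span of the eigenvectors of Ĥ with eigenvalue below 1/2. Then E dim W ≤ d/(kL)^{15}.*

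**Lemma 2.** *Every finite partition into cells satisfies E Σ_j o_jᵀĤo_j ≤ 60L².*

### 3.2. A matching algorithm

Let z_i = y_i φ̄(x_i), and let ℓ(t) = max_{−1≤β≤0} (β(t−1) − β²/2) be the smoothed hinge loss. Write f_i(w) = ℓ(w·z_i). Let f be the average of the f_i, and f_S their average over a list S of indices. Define

$$\Phi_u(w)=f(w)+\tfrac{\mu}{2}\|w-u\|^2,\qquad M(u)=\min_w\Phi_u(w)+\tfrac{\nu}{2}\|u\|^2 .$$

**Algorithm 1** Layered training

1. **Input:** the number of steps T, and a small constant ε.
2. Set ν = ε/R², μ = νT², m = ⌈24F/μ⌉, h = ⌈C log(FR)/μ⌉, J = ⌈C log(FR)⌉.
3. Draw lists S_1, …, S_J of m uniform indices. Every module posts h random score vectors on each list.
4. **For** each of the T query points u of Nesterov's method on M:
5. &emsp;Set w = u. For S = S_1, …, S_J, replace w by argmin_{w′} f_S(w′) + (∇f(w) − ∇f_S(w))·w′ + (μ/2)‖w′−u‖².
6. &emsp;Round the scores of w to a randomly shifted grid, and estimate ∇M(u) from them.
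7. Run line 5 at the final iterate and **return** w.

Line 3 costs Õ(Fhm) = Õ(F²R⁴/T⁴) bits, and it is executed only once. Its output preconditions all the problems in line 5. The rounding in line 6, a device from [19], keeps the query points independent of the lists.

## 4. Conclusions and Discussion

Stacking and joint training return classifiers of the same form, but they are not equivalent in the worst case. In the regime of Corollary 1, two layers need about R² times the communication of joint training, and further layers reduce the cost exactly as r⁻⁴, up to logarithms.

We have not determined the trade-off outside that regime. The lower bound needs F to be at least a fixed power of ρ, and it uses that the messages of a round are simultaneous. The matching upper bound is proved only for p = 2 and r ≤ R^{2/5}. In particular, we do not know whether Õ(√R) rounds suffice to match the Perceptron.

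## A. Appendix

### A.1. Preliminary definitions and notations

We use the setting of Section 3.1. A quantity is *negligible* if its absolute value is at most (kL)^C F^{−c′}, for absolute constants C, c′ > 0. We write η for any such quantity. Choosing c₁ small makes F large and makes every η below at most (kL)^{−20}.

A Gaussian G satisfies P(‖G‖ > 2+t) ≤ e^{−dt²/2}. So the conditioned law has density at most 2 with respect to the Gaussian one. It is also invariant under right multiplication by orthogonal matrices.

For a set U of parties, let Q_U = (L⁻²I + Σ_{j∉U}H_j)⁻¹. Write Q = Q_∅ and v_j = Q_{\{j\}}e. We use v_d only for the last coordinate eᵀQe of v. For j ∉ U,

$$Q_U-Q_{U\cup j}=-Q_{U\cup j}H_jQ_U=-Q_UH_jQ_{U\cup j},\qquad \sum_{j\notin U}\|G_jQ_Ux\|^2\le x^\top Q_Ux\le L^2\|x\|^2. \tag{1}$$

We use the Efron–Stein inequality [5] in the following form. If Y is a vector function of independent variables, and Y_i does not depend on the i-th of them, then E‖Y − EY‖² ≤ Σ_i E‖Y − Y_i‖².

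Write G = [G′ g], where g is the last column. For s ∈ [1, L] put

$$S(s)=g^\top(G'G'^\top+s^{-2}I)^{-1}g,\qquad m(s)=\sqrt{s^2+1/4}-1/2\in[s-1/2,\;s].$$

**Lemma 3.** *For each s ∈ [1, L], with probability at least 1 − F^{−21}, both S(s) and d⁻¹tr(GᵀG + s⁻²I)⁻¹ are within η of m(s). Moreover, the following event 𝓔 has probability at least 1 − F^{−20}:*

- *‖G‖ ≤ 3 and L/2 ≤ v_d ≤ 2L;*
- *‖G_jQ_UG_jᵀ‖ ≤ 2L whenever |U| ≤ 3 and j ∈ U;*
- *‖G_iQ_UG_jᵀ‖ ≤ F^{−1/4} whenever |U| ≤ 3 and i, j ∈ U are distinct.*

*Proof.* It suffices to consider Gaussian G. Let a, a′ be independent N(0, I/d) vectors, independent of a matrix A with ‖A‖ ≤ L². By the Hanson–Wright inequality [24], |aᵀAa − tr A/d| and |aᵀAa′| are at most L²d^{−1/3}, except with probability 4exp(−c′d^{1/3}). Also, removing one row or column changes the trace of any of the resolvents above by at most L².

Let m̂ be the normalized trace in the statement. Let t_i be the quadratic form of row i in the resolvent without that row. The Sherman–Morrison formula gives m̂/s² = d⁻¹Σ_i (1+t_i)⁻¹. Since t_i = m̂ + η, we get m̂(1+m̂) = s² + η, and so m̂ = m(s) + η. The same two estimates give the claim on S(s) and, entry by entry, the claims on the blocks. Finally, v_d = L²/(1+S(L)) by the Schur complement formula. ∎

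A cell is *typical* if P(𝓔ᶜ | cell) ≤ F^{−10}. The other cells have total probability at most F^{−10}. Typical cells have ‖Ĥ‖ ≤ 10, and all cells have ‖Ĥ‖ ≤ 9F.

### A.2. Proof of Theorem 1

By Hölder's inequality, a (ρ,2)-separable distribution is (R,p)-separable. So we build a hard distribution with a separator of Euclidean norm at most ρ.

Let Γ = C₀Λ, with C₀ large enough that (N+1)(e^{−Γ/16} + Fe^{−Γ/2}) ≤ 1/20. For a large constant C₂, set

$$s=C_2r\Gamma^2,\qquad L=500\,\Gamma s,\qquad \tau^2=\Gamma/s,\qquad k=\lfloor\rho^2\Gamma/(1000s^2)\rfloor .$$

If c is small enough, then k ≥ Γ and kL ≤ ρ² ≤ F^{c₁}.

**The distribution.** Draw a uniform label y and independent standard Gaussian vectors z ∈ ℝ^{d−1} and ζ ∈ ℝ^d. Put

$$x=G'z+t\,g+\zeta/s,\qquad t=\tau y. \tag{2}$$

Let x^j be the j-th block of x. Set φ^j(x) = x^j/(11√k) if this vector has norm at most 1, and φ^j(x) = 0 otherwise. Given G and y, the block x^j is Gaussian, with mean of norm at most 3 and covariance at most 10I. So the second case has probability at most e^{−Γ/2}.

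Call G *good* if 𝓔 holds and S := S(s) ≥ s/2. By Lemma 3 this fails with probability at most 2F^{−20}. For good G, let

$$u=\frac{2}{\tau S}\,(G'G'^\top+s^{-2}I)^{-1}g .$$

Then u·x equals 2y plus a centered Gaussian of variance 4/(τ²S) ≤ 8/Γ. Hence y u·x ≥ 1 except with probability e^{−Γ/16}. Moreover ‖u‖² ≤ 4s²/(τ²S) ≤ 8s²/Γ, so ‖11√k u‖ ≤ ρ.

Conditioning (2) on these events gives a (ρ,2)-separable distribution. On N+1 examples it is within total variation 1/20 of (2). So a successful learner, run on (2) with a good G, predicts a label ŷ with E[yŷ | G] ≥ 2/5.

**A classifier reveals v.** Fix G and the outcome of training. For any real t, let ψ(z,t,ζ) ∈ [−1,1] be the expected prediction on the point (2). Let Ψ(t) = E_{z,ζ}ψ, and write v = (v′, v_d). The point x does not change when (z,t,ζ) moves along (v′, v_d, −sGv). Shifting the Gaussian density along this direction and differentiating gives

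$$v_d\,\Psi'(t)=E_{z,\zeta}\big[\psi\cdot(-v'\cdot z+s\,Gv\cdot\zeta)\big].$$

Now let t be uniform on [−τ,τ], and set χ = E_{z,t,ζ}[ψz]. By (1), ‖Gv‖² ≤ v_d. Therefore

$$-v'\cdot\chi\;\ge\;\frac{v_d}{\tau}\cdot\frac{\Psi(\tau)-\Psi(-\tau)}{2}-s\sqrt{v_d}.$$

The fraction (Ψ(τ) − Ψ(−τ))/2 is the conditional expectation of yŷ. Take expectations, using v_d ≥ L/2 for good G, v_d ≤ L² always, and Ev_d ≤ 3L. We obtain

$$E[-v'\cdot\chi]\;\ge\;\frac{L}{6\tau}-s\sqrt{3L}\;\ge\;\frac{L^{3/2}}{300\,\Gamma}. \tag{3}$$

**The protocol.** The parties of Section 3.1 draw all the variables y, z, t, ζ from shared randomness. Party j can then compute φ^j(x) from G_j. They simulate training. Then they run d predictions in parallel, on independent points with t uniform on [−τ,τ]. This takes r rounds and B + db bits.

The vector χ̂ = d⁻¹Σ_i ŷ_i z_i is determined by the board and the shared randomness. Its mean, given G and the outcome of training, is χ. Also E‖χ̂‖² ≤ 9, by the bound on the norm of a Gaussian matrix.

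Suppose that B + db ≤ c₁d²/log⁷(kL). Apply Theorem 3 for each value of the shared randomness. Cauchy–Schwarz gives E[−v′·χ̂] ≤ 3L√(CrΓ). With (3), this implies L ≤ C′rΓ³, for a constant C′ independent of C₂. But L = 500C₂rΓ³, a contradiction when C₂ is large.

Hence B + db > c₁d²/log⁷(kL). Since d = kF is of order Fρ²/(r²Λ³), and at most Fρ²/r², the theorem follows. ∎

### A.3. Proof of Theorem 3

We have Q − (GᵀG + 4L⁻²I)⁻¹ ⪯ 3L⁻²Q². Lemma 3 and rotation invariance then give

$$E\|v\|^2=E\operatorname{tr}Q^2/d\ \ge\ \tfrac13L^2\big(m(L)-m(L/2)\big)-\eta\ \ge\ L^3/20 .$$

**A bound for one partition.** Take a partition as in Lemma 1, and let P be the projection onto W. Then ‖o_j‖² ≤ 2o_jᵀĤo_j + ‖Po_j‖².

Within a cell, v_j is independent of G_j. So o_j is the centered conditional mean, given G_j, of v − v_j = −QG_jᵀG_jv_j. Hence

$$E\|Po_j\|^2\le E\big[\|PQG_j^\top\|^2\,\|G_jv_j\|^2\big].$$

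By (1), ‖PQG_jᵀ‖² ≤ L² and Σ_j‖PQG_jᵀ‖² ≤ L² dim W. Before conditioning on the cell, G_j is independent of v_j, and ‖v_j‖ ≤ L². Thus E‖G_jv_j‖² ≤ 2L⁴/F and E‖G_jv_j‖⁴ ≤ 6L⁸/F². Cauchy–Schwarz and Lemma 1 give

$$\sum_jE\|Po_j\|^2\le (L^4\,E\dim W)^{1/2}(6L^8/F)^{1/2}\le1 .$$

Together with Lemma 2, and the same argument with I in place of P, this gives

$$\sum_jE\|o_j\|^2\le121L^2,\qquad E\|o_j\|^2\le 2L^6/F\quad\text{for each } j. \tag{4}$$

**One round.** Consider the potential E‖E[v | cell]‖². Initially it equals (Ev_d)² ≤ 9L², because Ev is a multiple of e.

The messages of a round are simultaneous, so we may uncover them in a uniformly random order. At every moment, the uncovered messages and the earlier rounds define a partition to which (4) applies. Within one of its cells, the message of party j is a function of G_j. Uncovering it therefore raises the potential by at most E‖o_j‖².

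When n messages remain, the next party is uniform among n. So the expected increase is at most min(121L²/n, 2L⁶/F). Use the second bound for n ≤ F/L⁴ and the first otherwise. The sum over n is at most CL² log L. Adding up the r rounds proves the theorem. ∎

### A.4. Proof of Lemma 1

Let n be the least even integer with nⁿ ≥ (kL)^{16}. Then n ≤ C log(kL) and (40n)ⁿ ≤ (kL)^C. Put θ = 1/(160²n⁷). For small c₁ we have Fθ ≥ 8 and B + log(2F) ≤ θd²/32.

Fix a typical cell of probability at least 2^{−B}/F. The other cells have total probability at most 2/F.

**Removing the known rows.** Let V_j be the span of the eigenvectors of Ĥ_j with eigenvalue above θ, let P_j project onto it, and let D = Σ_j dim V_j. Under the Gaussian law, Z = dΣ_j tr(H_jP_j) is chi-square with kD degrees of freedom. So Ee^{Z/4} = 2^{kD/2}. Jensen's inequality gives

$$\tfrac14 d\theta D\le \tfrac14E[Z\mid\text{cell}]\le \log E[e^{Z/4}\mid\text{cell}]\le kD+B+\log(2F).$$

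Since k ≤ dθ/8, it follows that D ≤ d/4.

Let A_j be the projection of ℝ^k onto the orthogonal complement of G_jV_j. Given the cell, it is a function of G_j. Define

$$Y_j=G_j^\top A_jG_j-\frac{\operatorname{tr}A_j}{d}I,\qquad Z_j=E[Y_j\mid\text{cell}],\qquad X=\sum_jZ_j .$$

The positive semidefinite matrix E[G_jᵀA_jG_j | cell] is at most Ĥ_j and vanishes on V_j. So its norm is at most θ. Also Σ_j tr A_j ≥ d − D. Therefore

$$\hat H\succeq\tfrac34I+X,\qquad \sum_jZ_j^2\preceq2\theta\hat H+\tfrac2F I\preceq21\theta I .$$

The first inequality gives dim W ≤ 4ⁿ tr Xⁿ.

**Decoupling the parties.** Give each party an independent uniform color in {1, …, n}. Let X_a be n times the sum of the Z_j of color a. For a symmetric matrix A depending on the colors, write |||A||| = (E_col tr Aⁿ/d)^{1/n}.

The matrix Khintchine inequality [16] states that, for symmetric matrices B_j and independent signs ε_j,

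$$E\operatorname{tr}\Big(\sum_j\varepsilon_jB_j\Big)^n\le n^{n/2}\operatorname{tr}\Big(\sum_jB_j^2\Big)^{n/2}.$$

The matrix X_a − X is a sum of the Z_j with independent centered coefficients bounded by n. By symmetrization,

$$|||X_a-X|||\le2n^{3/2}\sqrt{21\theta}\le\epsilon:=\frac1{16n^2}.$$

Expanding the product and using Hölder's inequality,

$$\Big|\,\tfrac1dE_{\rm col}\operatorname{tr}(X_1\cdots X_n)-|||X|||^n\Big|\le\big(|||X|||+\epsilon\big)^n-|||X|||^n .$$

If |||X||| ≥ 4nϵ, the right side is at most |||X|||ⁿ/2. Otherwise 4ⁿ|||X|||ⁿ ≤ n⁻ⁿ. In either case,

$$\frac{\dim W}{d}\le n^{-n}+\frac{2\cdot4^n}{d}\,E_{\rm col}\big|\operatorname{tr}(X_1\cdots X_n)\big|. \tag{5}$$

Fix the colors. Let M_a be n times the sum of the Y_j of color a. Put φ_A(G) = tr(M_1⋯M_n), where A = (A_1, …, A_F). Different colors involve different parties, and the parties are independent in the cell. Hence

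$$\big|\operatorname{tr}(X_1\cdots X_n)\big|=\big|E[\varphi_A(G)\mid\text{cell}]\big|\le E\Big[\sup_A|\varphi_A(G)|\ \Big|\ \text{cell}\Big],$$

where the supremum is over all tuples of projections. After averaging over the cells, the partition no longer appears.

**The supremum.** At the cost of a factor 2, take G Gaussian. For fixed A, the matrices M_a are independent and centered. So Eφ_A(G) = 0.

On the convex set {‖G‖ ≤ 3} we have ‖M_a‖ ≤ 10n. There φ_A is K√d-Lipschitz in Frobenius norm, with K = n(10n)ⁿ. Compose φ_A with the projection onto this set. Since |φ_A| ≤ dnⁿ(1+‖G‖²)ⁿ everywhere, the tail bound on ‖G‖ shows that the resulting change, maximized over A, has expectation at most 1. By Gaussian concentration, the composed function deviates from its mean by more than tK with probability at most 2e^{−t²/2}.

The tuples A have a 1/d-net, in the maximum of the spectral norms, of size at most (3d)^{k²F}. Passing to the net changes the composed function by at most K. A union bound gives

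$$E\sup_A|\varphi_A(G)|\le CK\sqrt{k^2F\log d}=CKd\sqrt{(\log d)/F}.$$

Thus the last term of (5) has negligible mean. We conclude that E dim W/d ≤ (kL)^{−16} + η ≤ (kL)^{−15}. ∎

### A.5. Proof of Lemma 2

Atypical cells contribute a negligible amount, since ‖o_j‖ ≤ 2L². Fix a typical cell. In this proof E is conditional on the cell, and E_j is also conditional on G_j.

We work with the system from which a set U of at most one party is removed. Sums run over parties outside U. For a fixed vector x, define

$$u=E[Q_Ux],\qquad T_j=E\,Q_{U\cup j},\qquad a_j=E_j[G_jQ_Ux],$$
$$\xi_j=G_j^\top a_j-E[G_j^\top a_j],\qquad o_j=E_j[Q_Ux]-u .$$

By (1), Σ_j E‖ξ_j‖² ≤ 9L²‖x‖², and always ‖ξ_j‖ ≤ 6L‖x‖.

**The effect of one party.** By (1) and independence,

$$E_j[Q_Ux]=T_jx-T_jG_j^\top a_j-\delta_j,\qquad \delta_j=E_j\big[(Q_{U\cup j}-T_j)G_j^\top G_jQ_Ux\big].$$

Let Δ = max_{i≠j}‖G_jQ_{U∪i∪j}G_iᵀ‖. It is at most F^{−1/4} on 𝓔, and at most 9L² always. For any unit vector z, the Efron–Stein inequality and (1) give

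$$E_j\|G_j(Q_{U\cup j}-T_j)z\|^2\le\sum_{i\ne j}E_j\|G_jQ_{U\cup i\cup j}G_i^\top G_iQ_{U\cup j}z\|^2\le L^2\,E_j\Delta^2 .$$

Cauchy–Schwarz then gives ‖δ_j‖² ≤ L² E_jΔ² · E_j‖G_jQ_Ux‖². Summing and using (1), we get Σ_j E‖δ_j‖² ≤ η‖x‖². With δ̃_j = δ_j − Eδ_j, we have shown that

$$o_j=-T_j\xi_j-\tilde\delta_j,\qquad\sum_jE\|\tilde\delta_j\|^2\le\eta\|x\|^2 . \tag{6}$$

**The conservation law.** Taking expectations in the equation that defines Q_Ux gives x − L⁻²u = Σ_j E[G_jᵀa_j]. Moreover G_ju = a_j − G_jo_j and Eo_j = 0. Taking the inner product with u,

$$u\cdot x-L^{-2}\|u\|^2=\sum_jE\big[\|a_j\|^2-o_j\cdot\xi_j\big].$$

Substituting (6), we obtain

$$\sum_jE\big[\|a_j\|^2+\xi_j^\top T_j\xi_j\big]\le u\cdot x+\eta\|x\|^2 . \tag{7}$$

**Comparing with Ĥ.** By (6), G_ju = a_j + G_jT_jξ_j + G_jδ̃_j. Furthermore,

$$\|G_jT_j\xi_j\|^2\le\|G_jT_jG_j^\top\|\;\xi_j^\top T_j\xi_j,\qquad \|G_jT_jG_j^\top\|\le2L+9L^2\,E_j\mathbf 1_{\mathcal E^c}.$$

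So (7) implies, for every fixed x and every U with |U| ≤ 1,

$$u^\top\Big(\sum_{j\notin U}\hat H_j\Big)u=\sum_jE\|G_ju\|^2\le6L\,u\cdot x+\eta\|x\|^2 . \tag{8}$$

From now on, let T_j, ξ_j and o_j be the quantities for U = ∅ and x = e. Apply (8) with U = {j} and with x equal to any given value of ξ_j. Then u = T_jξ_j. The one term of Ĥ that (8) omits satisfies

$$u^\top\hat H_ju\le \big(E\|G_jT_jG_j^\top\|\big)\,\xi_j^\top T_j\xi_j\le3L\,\xi_j^\top T_j\xi_j .$$

Hence (T_jξ_j)ᵀĤ(T_jξ_j) ≤ 9L ξ_jᵀT_jξ_j + η‖ξ_j‖². Combining this with (6), (7) and ‖Ĥ‖ ≤ 10,

$$\sum_jE\,o_j^\top\hat Ho_j\le18L\,Ev_d+\eta .$$

The unconditional mean of v_d is at most 3L. Averaging over the cells proves the lemma. ∎

### A.6. Proof of Theorem 2

Use only N = ⌈CFR²⌉ examples. Note that ‖z_i‖² ≤ F, and that ℓ is convex, 1-Lipschitz and 1-smooth.

Every vector in Algorithm 1 is a combination of the z_i whose coefficients can be computed from the board. Each module therefore knows its own block of the vector. One round with FN posted numbers reveals all its scores. Posted numbers are clipped to a polynomial range and rounded to O(log(FR)) bits. Below, *small* means at most (FR)^{−A}, for any constant A that we choose.

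**Step 1: the preconditioner.** Let K_j be the Gram matrix of the j-th blocks of the z_i in a list S, and let K = Σ_jK_j. Module j forms a random score vector ω by adding the eigenvectors of K_j, scaled by the square roots of the eigenvalues, with random signs. Then Eωωᵀ = K_j and ‖ω‖² = tr K_j ≤ m.

Let K̃ be the sum of ωωᵀ/h over all the Fh posted vectors. After whitening by K + μmI, each term has norm at most 1/(μh). By the matrix Bernstein inequality [22], K̃ + μmI and K + μmI are within a factor 2 of each other, except with small probability.

The linear term in line 5 can be absorbed into the center. The problem becomes min_w f_S(w) + (μ/2)‖w − u′‖², for a center u′ with known coefficients. Its solution is u′ − Σ_{i∈S}β_iz_i/(μm), where β minimizes

$$\sum_{i\in S}\beta_i(1-u'\cdot z_i)+\tfrac12\,\beta^\top\Big(I+\frac{K}{\mu m}\Big)\beta\qquad\text{over }[-1,0]^m .$$

Run projected gradient descent with step 1/2 in the metric I + K̃/(μm). Each step takes one round, and contracts the distance to the solution by 3/4, up to a small rounding error. So O(log(FR)) rounds give a small error, for every center.

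**Step 2: one proximal point.** Fix u. Let w° minimize Φ_u, and write gap(w) = Φ_u(w) − Φ_u(w°). Let w be independent of the list S, and let ŵ be the exact minimizer in line 5. Put g_i(w′) = f_i(w′) − ∇f_i(w)·w′. The objective in line 5 is the average of g_i over S plus a fixed μ-strongly convex term. Its mean over S is Φ_u.

We use a stability argument [6]. Replace the first index i of S by an independent index i′, and call the new minimizer ŵ′. Strong convexity gives

$$\mu m\,\|\hat w-\hat w'\|\le\|\nabla g_{i'}(\hat w)\|+\|\nabla g_i(\hat w')\| .$$

The two terms on the right have the same distribution. The mean of the minimum value in line 5 is at most Φ_u(w°). Therefore

$$E\,\mathrm{gap}(\hat w)\le E\big[g_{i'}(\hat w)-g_{i'}(\hat w')\big]\le\frac{2}{\mu m}\,E\|\nabla f_{i'}(\hat w)-\nabla f_{i'}(w)\|^2 .$$

Each f_i is convex and F-smooth, so E_i‖∇f_i(w′) − ∇f_i(w°)‖² ≤ 2F gap(w′) for all w′. The right side is thus at most (8F/(μm)) E[gap(ŵ) + gap(w)]. Since m ≥ 24F/μ, we get E gap(ŵ) ≤ E gap(w)/2.

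All these points lie within 3√F/μ of u. So the errors and failures of Step 1 add only a small amount to the expected gap. After the J lists, the scores of w° are known with small error, except with small probability.

**Step 3: reusing the lists.** The function M is convex and (μ+ν)-smooth, and

$$\nabla M(u)=\nu u+\frac1N\sum_i\ell'(w^\circ\cdot z_i)\,z_i .$$

Line 6 rounds the scores to a grid of small step δ, with a fresh uniform shift, and substitutes them into this formula.

Consider the ideal run that rounds the exact scores of w° instead. Its query points do not depend on the lists or on the posted vectors ω. So Step 2 applies at each of them. Two numbers at distance δ′ are rounded differently with probability at most δ′/δ. Take the error in Step 2 much smaller than δ/(NT). By a union bound, with probability at least 0.99 the actual run coincides with the ideal one, and line 7 has small error.

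**Step 4: the outer loop.** By [20, Proposition 2], Nesterov's method started at 0 on a convex β-smooth function, with minimizer u* and gradient errors of norm at most δ″, has suboptimality at most 2β(‖u*‖ + 2t²δ″/β)²/t² after t steps.

The separating hyperplane has f = 0, so min M ≤ ε/2 and ‖u*‖ ≤ R. The gradient errors are at most δ√F. Hence all the iterates are polynomially bounded, and the last one satisfies M(u) ≤ 17ε. Since μ ≥ ν, the returned w has f(w) ≤ 18ε and ‖w‖ ≤ 12R.

For a 1-Lipschitz loss, the expected uniform deviation between true and empirical loss on this ball is O(R√(F/N)) [4]. To predict, each module posts its score with error at most 1/(4F). Since ℓ(t) ≥ 1/4 for t ≤ 1/4, the expected test error is at most 0.01 + 72ε + O(R√(F/N)). This is below 1/4 for suitable constants.

The algorithm takes O(T log²(FR)) rounds. Line 3 posts JFhm = Õ(F²R⁴/T⁴) numbers, and every other round posts O(FN) numbers. If r ≥ C log²(FR), choosing T of order r/log²(FR) proves the theorem.

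**Step 5: fewer rounds.** For smaller r, it suffices to give a two-round learner with Õ(F²R⁴) bits. We use random projections, as in [3]. Each module applies an independent Gaussian projection to ⌈R²/ε⌉ dimensions. This preserves squared norms in expectation. The score of the projected separator differs from the original score by at most 2ε in mean square.

The modules post the projected training set, which is O(F²R⁴) numbers. Everybody then minimizes f over a ball of radius CR in the projected space. The same deviation bound gives expected error at most 1/4, for small ε and large constants. Prediction takes one more round, with one score per cue. ∎
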